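# Steady State Learning and Uncomputable Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which Nash equilibria are limits of steady states in the Fudenberg–Levine model of learning by patient, long-lived Bayesian players. A compact set is *limit computable* if it is the Hausdorff limit of a computable sequence of nonempty finite sets of rational points. For every such subset $K$ of the unit cube, we construct a finite game with integer payoffs whose set of steady states converges to a copy of $K$. The same game works for all optimal rules and all priors with continuous, strictly positive densities, provided lifetimes grow fast enough relative to patience. For Hölder densities the relative rates are unrestricted. Conversely, with rational data and uniform priors, no other set arises as a limit along a computable sequence of lifetimes and discount factors. It follows that learning can select a unique equilibrium that is uncomputable, and that it is undecidable whether a given pure Nash equilibrium is a limit of steady states. Our games have many players and nongeneric payoffs.

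Keywords: Learning, equilibrium refinement, experimentation, undecidability

JEL Classification: C62, C72, D83

## 1. Introduction

We study the learning model of Fudenberg and Levine [1991]. Large populations of agents are matched at random to play an extensive-form game. Each agent lives for $T$ periods, discounts the future by $\delta$, and experiments optimally to learn how his opponents play. Fudenberg and Levine show that limits of steady states are Nash equilibria when $\delta\to1$ and $T$ grows fast enough. In their conclusion they ask which Nash equilibria of a finite game are such limits, and whether learning delivers a refinement.

Later work has answered parts of this question. Fudenberg and Levine [2006] show that learning need not imply backward induction. Fudenberg and He [2018] derive a refinement in signaling games, and Clark, Fudenberg and He [2022] show that forward induction can fail. Fudenberg and He [2026a] prove that limits are Nash equilibria at any relative rates of patience and lifetime. When the planning horizon is comparable to the lifetime, Fudenberg and He [2026b] characterize the limit outcomes of generic signaling games with independent priors, and of perfect-information games with no ties and no repeated moves. One might hope that these results are special cases of a solution concept that describes the limits of learning in every finite game.

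We show that no such concept can be decided by an algorithm, or expressed by polynomial inequalities. Our main result is a universality theorem. Take any program that lists a convergent sequence of finite sets of rational points in a cube. We construct a game whose steady states converge to a copy of the limit set. The tree depends only on the dimension of the cube, and the program enters through one player's payoffs. The conclusion holds for all continuous, strictly positive prior densities in the order of limits used by Fudenberg and Levine, and at all relative rates if the densities are Hölder. A converse, for games with rational data and uniform priors, shows that the class of sets we obtain is the largest possible.

In particular, there are games in which all steady states converge to one of two given pure equilibria, and the choice between them depends on whether a Turing machine halts. The difficulty is thus not due to complicated priors, and it cannot be avoided by selecting among steady states. Our games do have many players and many payoff ties. We make no claim about generic payoffs.

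The intuition is that learning brings the integers into the equilibrium conditions. A patient agent tries an unprofitable action about $\lambda$ times, where $\lambda$ is the logarithm of his horizon. An observer who has seen this action $k$ times in $t$ matches gives it probability about $(k+1)/t$. He gives probability about $1/t$ to an action he has never seen. So the ratio of his two beliefs is nearly an integer, regardless of his prior. Moreover, the fraction of observers who have seen fewer than $n$ trials is almost exactly $n/\lambda$. A population can therefore be paid to round an observed frequency to a multiple of $1/\lambda$. A race between the trials of two experimenters produces the number $2^{-n}$ in a similar way.

With rounding and exponentiation, a circuit of fixed size can simulate $j$ steps of any program. It remains to force $j\to\infty$ in every steady state, and to ensure that populations caught between two integers do not create spurious limits.

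Our theorem is a counterpart of the universality theorems for Nash equilibrium of Datta [2003], Levy [2016], and Vigeral and Viossat [2016]. The last two papers show that the projections of Nash equilibrium sets are exactly the nonempty compact semialgebraic sets. The perfect and sequential equilibrium correspondences are also semialgebraic (Blume and Zame [1994]). Using players as gates is a standard device, and our treatment of unreliable rounding is a variant of the averaging method of Daskalakis, Goldberg and Papadimitriou [2009]. Logarithmic rates of experimentation go back to Lai and Robbins [1985], and Fudenberg and He [2026b] derive them for steady state learning. Fudenberg, He and Imhof [2017] study Bayesian comparisons of rare events.

Andrade, Frongillo and Piliouras [2022] and Hirota [2026] prove uncomputability results for the trajectories and basins of the replicator dynamic. Our result involves no trajectory or initial condition, as it concerns which steady states exist. Hellouin de Menibus and Sablik [2018] characterize the limit sets of cellular automata by computability conditions in a similar spirit.

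## 2. The Stage Game

The stage game is a finite extensive-form game of perfect recall with $I$ players. The probabilities of any chance moves are known. Call the game *binary* if it has no chance moves and each player has one information set, with actions 0 and 1. A strategy profile is then a vector $\pi\in[0,1]^I$, where $\pi_i$ is the probability that $i$ plays 1.

The games we construct are binary. They have five *base players*: two experimenters $E_1,E_2$, two responders $D_1,D_2$, and an abstainer $N$. The other players are *processors*. First everyone but the responders moves simultaneously. Then, for $s=1,2$, responder $D_s$ moves if and only if $E_s$ played 1, and he observes nothing else before moving. When an experimenter plays 1, we say that he makes a *trial*.

A player who chooses 0, or does not move, receives 0. The payoffs to action 1 are as follows.

- The abstainer and the responders receive $-1$.
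- Experimenter $E_s$ receives $1$ if $D_s$ plays 1, and $-1$ otherwise.
- Processor $i$ receives $G_i$, a polynomial with rational coefficients in the actions of the other simultaneous movers that is affine in each action.

We call $G_i$ the *gain* of processor $i$. Its expectation under $\pi$ is $G_i(\pi)$. Multiplying the gains by a positive integer does not change behavior, so payoffs can be made integers. We write

$$r_s=\pi_{E_s},\qquad q_s=\pi_{D_s},\qquad \nu=\pi_N .$$

## 3. Steady States

There is a unit mass of agents in each role, divided equally among $T$ generations. Each period, agents are matched independently across roles and observe the terminal node of their own match. An agent in role $i$ believes that he faces a fixed profile of behavior strategies.

Throughout the paper, a *prior* is a density $g_i$ that is continuous and strictly positive on the compact set of opponents' behavior strategies. Priors may be correlated across information sets, and they do not vary with $\delta$ or $T$. Let $\kappa=\max_i(\max g_i/\min g_i)$. Let $\omega$ be the least concave nondecreasing function that is a modulus of continuity for all the $g_i$ in the $\ell_1$ norm.

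A *rule* maps private histories to pure strategies. It is *optimal* if it maximizes the prior expectation of lifetime payoff, discounted by $\delta\in(0,1)$. Fix an optimal rule for each role. Let $R_i^t(\pi)$ be the distribution of the strategy that role $i$ chooses after $t$ matches against independent draws from the mixed profile $\pi_{-i}$. The *aggregate response* is

$$R_i(\pi)=\frac1T\sum_{t=0}^{T-1}R_i^t(\pi).\tag{3.1}$$

In a binary game we identify $R_i(\pi)$ with the probability of action 1. Player $i$ is *at rest* if $\pi_i=R_i(\pi)$, and $\pi$ is a *steady state* if all players are at rest. This is the reduced form of the definition in Section 3 of Fudenberg and Levine [1991]. The map $R$ is polynomial, so steady states exist.

In the games of Section 2, only an experimenter can affect what he observes about others. Every other agent therefore maximizes his current expected payoff at each history that his rule reaches. In particular, the abstainer and the responders always choose 0.

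All logarithms are to base 2. Define the horizon $H=\min\{T,1/(1-\delta)\}$. A sequence $(\delta_m,T_m)$ with $\delta_m\to1$ and $T_m\to\infty$ is *admissible* if

$$\omega(T_m^{-1/5})\,(\log H_m)^c\to0\quad\text{for every }c.\tag{3.2}$$

If the priors are Hölder continuous, then (3.2) is automatic. For general priors, choose $T(\delta)\ge1/(1-\delta)$ so that $\omega(T(\delta)^{-1/5})\le1-\delta$. Then every sequence with $\delta_m\to1$ and $T_m\ge T(\delta_m)$ is admissible. This is the kind of limit taken in Theorem 5.1 of Fudenberg and Levine [1991].

Given the priors, a profile is *attainable* if it is a limit of steady states along some admissible sequence, for some optimal rules. It is *patiently stable* if it is an iterated limit of steady states, first as $T\to\infty$ and then as $\delta\to1$, along subsequences.

## 4. Limits of Steady States

Number the programs by $e\in\mathbb N$. Program $e$ *describes* a compact set $K\subset[0,1]^d$ if it lists nonempty finite sets $K_0,K_1,\dots$ of rational points of the cube that converge to $K$ in the Hausdorff metric. No rate of convergence is required. The set $K$ is *limit computable* if some program describes it. Examples include the Cantor set and the closure of any nonempty recursively enumerable set of rational points in the cube.

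**Theorem 4.1:** *For each $d\ge1$ there are a binary game tree and integer payoff arrays $u,v$ with the following properties. Let $\Gamma_e$ be the game with payoffs $u+ev$.*

*(a) Every profile in $\{0\}^{I-d}\times[0,1]^d$ is a sequential equilibrium of $\Gamma_e$.*

*(b) Suppose $e$ describes $K\subset[0,1]^d$. For all continuous, strictly positive priors, all admissible sequences, and all optimal rules, the set of steady states of $\Gamma_e$ converges in the Hausdorff metric to $\{0\}^{I-d}\times K$.*

By part (b), the convergence as $\delta\to1$ is uniform over $T\ge T(\delta)$. Thus $\{0\}^{I-d}\times K$ is both the attainable set and the patiently stable set, whatever the priors. The next result therefore applies to either notion. It also applies whether we fix the priors, ask for some priors, or ask for all priors.

**Corollary 4.2:** *Consider the tree of Theorem 4.1 with $d=1$, and take limits along admissible sequences.*

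*(a) For some $e$, the steady states of $\Gamma_e$ converge to a single Nash equilibrium, and that equilibrium is not computable.*

*(b) From a Turing machine one can compute an $e$ such that the steady states of $\Gamma_e$ converge to $(0,\dots,0,1)$ if the machine halts, and to $(0,\dots,0,0)$ if it does not.*

*(c) Deciding whether the zero profile is attainable in $\Gamma_e$ is $\Pi^0_2$-hard. In particular, neither the positive nor the negative instances are recursively enumerable.*

*(d) The set of real payoff arrays for which the zero profile is attainable is not semialgebraic.*

*Proof:* For (a), let $\alpha$ be the sum of $4^{-k-1}$ over the programs $k$ that halt. This number is not computable. Running the first $s$ programs for $s$ steps gives rational numbers that converge to $\alpha$, so $\{\alpha\}$ is limit computable.

For (b), let $K_s=\{1\}$ if the machine halts within $s$ steps, and $K_s=\{0\}$ otherwise.

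For (c), let $K_s=\{1/(1+n_s)\}$, where $n_s$ is the number of distinct outputs that a given machine lists in $s$ steps. The limit is $\{0\}$ exactly when the machine lists an infinite set. This is a $\Pi^0_2$-complete property (Soare [1987]).

For (d), a semialgebraic set meets the line $u+\mathbb Rv$ in finitely many points and intervals. It therefore contains $u+ev$ for a finite or cofinite set of $e\in\mathbb N$. By (b), this would decide the halting problem. ∎

The proof of (d) also excludes first-order descriptions that use real exponentials and logarithms, such as conditions on Kullback–Leibler divergences. Sets described in that way also meet each line in finitely many points and intervals (Wilkie [1996]).

## 5. Active Learning and Arithmetic

The proof of Theorem 4.1 rests on seven lemmas, which are proved in the appendices. The first three describe how agents learn. The next three turn populations into computing devices, and the last supplies the function to be computed.

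Fix a game as in Section 2, priors, an admissible sequence, optimal rules, and a sequence of profiles $\pi$. We suppress the index $m$, and all assertions are for $m$ sufficiently large.

**Lemma 5.1:** *Uniformly over profiles with $q_s=0$,*
$$T\,R_{E_s}(\pi)=\log H+O(\log\log H).$$

From now on the base players are at rest, so $\nu=q_1=q_2=0$. Set $\lambda=Tr_1$ and $\mu=r_1/r_2$. By Lemma 5.1,

$$\lambda\sim\log H\to\infty,\qquad \mu=1+O(\log\lambda/\lambda).$$

A quantity is *negligible* if it is $o(\lambda^{-c})$ for every $c$. We write $\epsilon$ for a negligible quantity, which may differ from one appearance to the next. Both $T^{-1/5}$ and $\omega(T^{-1/5})$ are negligible.

For an agent in a processor role, let $t$ be the number of matches he has played, and let $k_s$ be the number of trials by $E_s$ that he has seen.

**Lemma 5.2:** *In each processor population, all but a negligible fraction of agents, whom we call typical, satisfy $k_1,k_2\le3\lambda$ and the following estimates, uniformly.*

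*(a) The posterior expectation of the gain $G$ is $G(\pi)+\epsilon$.*

*(b) Suppose $G=\nu a-r_1b_1-r_2b_2$, where $a,b_1,b_2$ involve only processors. Then $t+2$ times the posterior expectation of $G$ equals*
$$a(\pi)-(k_1+1)\,b_1(\pi)-(k_2+1)\,b_2(\pi)+\epsilon .$$

Part (b) lets us sort agents by their counts. The next lemma gives the sizes of the resulting groups. For an integer $n\ge0$, let $M(n)$ be the fraction of a processor population with $k_1<n$. Let $W(n)$ be the fraction with $k_1\ge n$ and $k_2=0$.

**Lemma 5.3:** *Uniformly in $n$:*

*(a) $\lambda M(n)\le n$ and $|\lambda M(n)-\min\{n,\lambda\}|\le\sqrt\lambda$. If $n\le2\lambda/3$, then $\lambda M(n)=n+\epsilon$.*

*(b) $\lambda W(n)=\mu p^n+\epsilon$, where $p=\frac12+O(\log\lambda/\lambda)$ does not depend on $n$.*

We therefore measure frequencies in multiples of $1/\lambda$. The *level* of processor $i$ is $x_i=\lambda\pi_i$. A level *carries* the integer $n$ if it equals $n+\epsilon$.

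Our games contain two processors $U,U'$, called *units*, each with gain $\frac32\nu-r_1$. From now on they too are at rest. A typical agent in either role plays 1 exactly when $k_1=0$, so both levels carry 1.

The units let us write gains in terms of levels. A *form* is a polynomial $f$ with rational coefficients, of degree at most two and affine in each variable. Its variables are $\lambda$ and the levels of processors other than the units. Obtain $\hat f$ from $f$ by multiplying the constant term by $\pi_U\pi_{U'}$ and each term of degree one by $\pi_U$, and then replacing $x_j$ by $\pi_j$ and $\lambda$ by 1. The polynomial $\hat f$ is affine in each $\pi_j$, its coefficients do not depend on $\delta$ or $T$, and

$$\lambda^2\hat f(\pi)=f+\epsilon.\tag{5.1}$$

Suppose a processor has gain $\nu\hat a-r_1\hat b_1-r_2\hat b_2$, for forms $a,b_1,b_2$ that do not involve his own level. By Lemma 5.2(b) and (5.1), a typical agent plays 1 if

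$$a-(k_1+1)b_1-(k_2+1)b_2\tag{5.2}$$

exceeds a negligible bound, and plays 0 if it is below the negative of that bound. We use two kinds of such processors.

- The *floor player* $\langle a/b\rangle$ has $b_1=b$ and $b_2=0$. When $b=1$ we write $\langle a\rangle$.
- The *decay player* with input level $x$ has $a=4\lambda-x-\frac12$, $b_1=-1$ and $b_2=4\lambda$.

Write $z^+=\max\{z,0\}$.

**Lemma 5.4:** *(a) Let $i$ be the floor player $\langle a/b\rangle$, with $b\ge1/\lambda$. Put $z=a/b$ and $x^*=\lambda R_i(\pi)$. Then*
$$x^*\le\lfloor z+\epsilon\rfloor^++\epsilon,\qquad R_i(\pi)=\min\{1,z^+/\lambda\}+o(1).$$
*If $z\le\lambda/2$, then $|x^*-z^+|\le2$. If in addition $z$ is at least $1/\lambda$ from every integer, then $x^*=\lfloor z\rfloor^++\epsilon$.*

*(b) A decay player at rest with input $x$ has a level $w$ satisfying*
$$\mu p^{x+1}-\epsilon\le w\le\mu p^{x-1}+\epsilon.$$
*If $x$ carries $n$, then $w=\mu p^n+\epsilon$.*

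A *gate* is one of the following devices. Its inputs $x,y$ are levels, and its output is the level of its floor player.

| Operation | Players |
|---|---|
| constant $n$ | $\langle n+\frac12\rangle$ |
| $x+y$ | $\langle x+y+\frac12\rangle$ |
| $(x-y)^+$ | $\langle x-y+\frac12\rangle$ |
| $xy$ | $\langle xy+\frac12\rangle$ |
| $\lfloor x/(y+1)\rfloor$ | $\langle (x+\frac12)/(y+1)\rangle$ |
| $2^x$ | a decay player with input $x$ and level $w$, and $\langle (1+\frac w2)/w\rangle$ |

The inputs of a product must belong to different players. This can always be arranged by adding the constant 0 to one of them.

**Lemma 5.5:** *Suppose the players of a gate are at rest, and its inputs (or its constant) are at most $\Lambda\le\frac12\log\lambda$. Then its output is at most $2^{\Lambda+3}$. If the inputs carry integers, the output carries the result of the operation. The gates for $x+y$ and $(x-y)^+$ err by at most 3 even when the inputs do not carry integers.*

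To keep a computation within this range, we need a level that tends to infinity very slowly. A *logarithm stage* has an input $y$, which is either a level or $\lambda$, and two players $S$ and $S'$. Player $S'$ is a decay player with input $x_S$ and level $w$. Player $S$ has gain $\hat f$, where $f=yw-1$. The output of the stage is $x_S$.

**Lemma 5.6:** *If both players of a logarithm stage are at rest and $y\to\infty$, then $x_S=\log y+O(1)$.*

A function on the natural numbers is *elementary*, in the sense of Kalmár, if it can be computed in time bounded by a tower of exponentials of fixed height. We use the following theorem of Mazzanti [2002]: every elementary function is a finite composition of constants, projections, and the operations

$$x+y,\qquad (x-y)^+,\qquad xy,\qquad \lfloor x/y\rfloor,\qquad 2^x .$$

Here $\lfloor x/0\rfloor=0$. Since $\lfloor x/y\rfloor=\lfloor x/((y-1)^++1)\rfloor\cdot(1-(1-y)^+)^+$, every elementary function is computed by a finite acyclic circuit of the operations in our table.

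**Lemma 5.7:** *There are elementary functions $\phi_1,\dots,\phi_d:\mathbb N^3\to\mathbb N$ with the following property. If $e$ describes $K\subset[0,1]^d$, there is a sequence $\xi^0,\xi^1,\dots$ of points of $K$, dense in $K$, such that for each $l$*
$$\sup_n\,\bigl|\phi_l(e,n,j)/j-\xi^n_l\bigr|\to0\quad\text{as }j\to\infty .$$

We can now outline the proof. A chain of logarithm stages produces a level $J\to\infty$, from which we read the argument $j$. Two floor players who watch each other store the argument $n$, and every value of $n$ is eventually stored in some steady state. A circuit then evaluates $\phi_l(e,n,j)$. Because $J$ may be too close to an integer to be rounded correctly, we round it in three ways and take the median of the three results.

**Proof of Theorem 4.1:**

*Step 1: The game.* Besides the base players and the units, the game has the following processors.

1. The *clock* is a chain of $\gamma+2$ logarithm stages, where $\gamma$ is defined in item 4. The first stage has input $\lambda$, and each later stage takes the preceding output as its input. The last output is $J$.

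2. The *register* consists of three floor players,
$$P=\Bigl\langle\frac{x_{P'}J+J/2-x_{P'}}{J}\Bigr\rangle,\qquad P'=\Bigl\langle\frac{x_{P}J+J/2-x_{P}}{J}\Bigr\rangle,\qquad Y=\langle x_P+\tfrac34\rangle .$$

3. There are three *readers*, $Z_b=\langle J+b/3\rangle$ for $b=0,1,2$.

4. The *circuit* contains one constant gate for $e$. For each $l$ and $b$, it contains gates for $\phi_l(e,x_Y,x_{Z_b})$, with output $y_{lb}$. For each $l$, it contains gates for the median of $y_{l0},y_{l1},y_{l2}$, with output $\bar y_l$. The median is built from $\max\{x,y\}=x+(y-x)^+$ and $\min\{x,y\}=(x-(x-y)^+)^+$. Let $\gamma$ be the total number of gates.

5. The last $d$ players are the *output players* $\langle\lambda\bar y_l/J\rangle$, for $l=1,\dots,d$.

The number $e$ enters only one gain, and it does so affinely. After clearing denominators, the payoffs have the form $u+ev$.

At a profile in $\{0\}^{I-d}\times[0,1]^d$ every processor's gain is zero. Action 0 is optimal there for the experimenters and the abstainer, and it is optimal for the responders under any beliefs. This proves (a).

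For (b), Steps 2 and 3 consider an arbitrary sequence of steady states.

*Step 2: The register carries an integer.* Let $\ell_k$ be the $k$-fold iterated logarithm of $\lambda$. By Lemma 5.6,
$$J=\ell_{\gamma+2}+O(1)\to\infty.$$

Let $x=\max\{x_P,x_{P'}\}$. The upper bound in Lemma 5.4(a) gives $x\le x(1-1/J)+\frac12+\epsilon$. Hence $x\le J/2+\epsilon$.

Suppose that $x_P\in[k+\frac18,k+\frac38]$ for some integer $k\ge0$. The ratio defining $P'$ is then at most $k+\frac78$, so $x_{P'}\le k+\epsilon$. The ratio defining $P$ is then at most $k+\frac12+\epsilon$, so $x_P\le k+\epsilon$, a contradiction.

Thus $x_P+\frac34$ is at least $\frac18$ from every integer. By Lemma 5.4(a), $x_Y$ carries an integer $n\le J/2+1$. This integer may vary along the sequence.

*Step 3: Every steady state is close to $\{0\}^{I-d}\times K$.* The levels $x_Y$ and $x_{Z_b}$, and all constants in the circuit, are at most $J+1\le\frac12\ell_{\gamma+1}$. Number the gates so that each comes after the gates that supply its inputs. For each fixed $k\ge2$,
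$$2^{\ell_k/2+3}=8\sqrt{\ell_{k-1}}\le\tfrac12\ell_{k-1}.$$
By induction, Lemma 5.5 applies to every gate, and the output of gate $k$ is at most $\frac12\ell_{\gamma+1-k}$.

It follows that all processors other than the output players have levels $O(\log\lambda)$. Their frequencies tend to zero, as do those of the base players.

At least two of the numbers $J$, $J+\frac13$, $J+\frac23$ are at least $\frac16$ from every integer. Splitting the sequence into subsequences, we may suppose that these are always the same two. For either of these values of $b$, the level $x_{Z_b}$ carries an integer $j_b$ with $|j_b-J|\le1$. So $y_{lb}$ carries $\phi_l(e,n,j_b)$. Since the convergence in Lemma 5.7 is uniform in $n$,
$$y_{lb}/J=\xi^n_l+o(1).$$

The median of three numbers lies between any two of them, and by Lemma 5.5 the gates that compute it make a total error of $O(1)$. Therefore $\bar y_l/J=\xi_l^n+o(1)$. By Lemma 5.4(a), the $l$th output player has frequency $\xi_l^n+o(1)$. We conclude that

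$$\pi=(0,\dots,0,\xi^n)+o(1).\tag{5.3}$$

*Step 4: Every $n$ occurs.* Fix $n\in\mathbb N$. For $i\in\{P,P'\}$, replace $R_i(\pi)$ by
$$\min\bigl\{1,\ \operatorname{median}\bigl((n-\tfrac14)\pi_U,\ R_i(\pi),\ (n+\tfrac14)\pi_U\bigr)\bigr\},$$
and leave the other coordinates of $R$ unchanged. The result is a continuous map of $[0,1]^I$ into itself. For each $m$, choose a fixed point.

At these points all players other than $P$ and $P'$ are at rest. So $\lambda\pi_U=1+\epsilon$ and $J\to\infty$, and both $x_P$ and $x_{P'}$ are within $\frac14+\epsilon$ of $n$. The ratios defining $P$ and $P'$ then lie in $[n+\frac15,n+\frac45]$. Lemma 5.4(a) gives $\lambda R_i(\pi)=n+\epsilon$ for both players.

The modification therefore does not bind, and $\pi$ is a steady state. In it $x_P$ carries $n$, and hence so does $x_Y$. By (5.3), these steady states converge to $(0,\dots,0,\xi^n)$.

Step 3 shows that the largest distance from a steady state to $\{0\}^{I-d}\times K$ tends to zero. Since $K$ is compact and the $\xi^n$ are dense in it, Step 4 shows that the largest distance from a point of $\{0\}^{I-d}\times K$ to the set of steady states also tends to zero. ∎

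## 6. Conclusion

How much further could Theorem 4.1 go? When the data of the model are computable in the simplest way, both the class of limit sets and the degree of undecidability are exact.

**Theorem 6.1:** *Consider finite games with rational payoffs and chance probabilities, and uniform priors.*

*(a) Break ties by a fixed ordering of strategies, and let $(\delta_m,T_m)$ be a computable sequence with $\delta_m$ rational. If the projection of the set of steady states on $d$ given coordinates converges in the Hausdorff metric to a compact set $K$, then $K$ is limit computable.*

*(b) Deciding whether a given rational profile is attainable in a given game is $\Pi^0_2$-complete.*

The proof is in Appendix C. Together, Theorems 4.1 and 6.1 show that the sets $K$ arising as in (a) are exactly the limit computable ones. They are to steady state learning what the compact semialgebraic sets are to Nash equilibrium.

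Our construction has several limits. It needs many players, although their number depends only on $d$. It uses exact payoff ties, which make a frequently observed action depend on a few rare observations. Convergence is extremely slow, and we have not studied the dynamic stability of the steady states.

Whether an effective characterization exists for all two-player games, or for generic payoffs on every tree, remains open. Our results show that some restriction on the class of games is necessary.

## Appendix A: Learning

In a binary game, the likelihood of a private history is a product over opponents $j$ of terms $\tilde\pi_j^{\,n_j}(1-\tilde\pi_j)^{n_j'}$. Here $\tilde\pi$ is the unknown profile, and $n_j,n_j'$ count the observed actions of $j$. Under a uniform prior, the posterior is therefore a product $Q_0$ of beta distributions. Under the prior $g$, the posterior has density $g/\int g\,dQ_0$ with respect to $Q_0$. This density lies in $[1/\kappa,\kappa]$; compare Lemma A.2 of Fudenberg and Levine [1991].

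**Proof of Lemma 5.1:** The number $TR_{E_s}(\pi)$ is the expected number of trials in a lifetime. Let $h=\log H$, and let $q$ be the unknown probability that the responder plays 1.

Call a history an *$n$-failure history* if the agent has made $n$ trials and the responder played 0 each time. Under $\pi$, every history is of this kind. At such a history, the posterior density of $q$ is within a factor $\kappa$ of $(n+1)(1-q)^n$. Hence

$$\mathbb E\,q\le\frac{\kappa}{n+2},\qquad \frac{\rho_n}{\kappa}\le \mathbb E\,(2q-1)^+\le\kappa\rho_n,\qquad\text{where }\rho_n=\frac{2^{-n-1}}{n+2}.\tag{A.1}$$

*Upper bound.* A trial followed by any continuation yields an expected discounted payoff of at most $-1+2\kappa/(n+2)+H\kappa\rho_n$. This is negative if $n\ge h+4\kappa$, while making no further trials yields zero. So the agent makes at most $h+4\kappa+1$ trials.

*Lower bound.* We first bound regret under the agent's beliefs and then pass to the true distribution, an approach also taken by Fudenberg and He [2026a]. Put
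$$n^*=\lfloor h-7\log h\rfloor,\qquad L=\lfloor H/h^2\rfloor,\qquad A=\lceil h^3\rceil .$$
The regret of action $a\in\{0,1\}$ is $(2q-1)^+-a(2q-1)\ge0$. An optimal rule minimizes expected discounted regret from every history it reaches.

Starting from an $n$-failure history, consider the rule that makes trials until the total payoff from the new trials is $-A$, and then stops for good. If $q<\frac12$, it makes at most $A/(1-2q)$ trials in expectation, so its regret is at most $A$. If $\Delta=2q-1>0$, it stops with probability at most $((1-q)/q)^A\le\exp(-2A\Delta)$, so its regret is at most $H\Delta\exp(-2A\Delta)$. The posterior density on $q>\frac12$ is at most $\kappa(n+1)2^{-n}$. Integrating, the optimal expected regret is at most
$$A+\kappa(n+1)2^{-n}H/A^2.\tag{A.2}$$

Suppose that at least $L$ periods remain. Let $\beta$ be the agent's subjective probability that he makes no trial in the next $L$ periods. Until he makes a trial, his history remains an $n$-failure history. Also $\delta^L\ge1-L/H\ge\frac12$. By (A.1), his expected regret is at least $\beta L\rho_n/(2\kappa)$. Comparing with (A.2), for $n<n^*$ we have
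$$\beta\le\frac{4\kappa(n+2)2^nA}{L}+\frac{4\kappa^2(n+2)^2H}{A^2L}=O(1/h).$$
In particular, $\beta\le1/16$.

A lifetime contains $B=\lfloor T/L\rfloor$ consecutive blocks of length $L$. Since $x/(\log x)^2$ is increasing for large $x$ and $H\le T$, we have $B\ge(\log T)^2-1\ge2n^*$.

Let $F$ be the event that the lifetime history is an $n$-failure history with $n<n^*$. On $F$, at least $B/2$ blocks begin at such a history and contain no trial. By successive conditioning, this happens for a specified set of $\lceil B/2\rceil$ blocks with subjective probability at most $16^{-B/2}$. So $F$ has subjective probability at most $2^B16^{-B/2}=2^{-B}$.

For $n+n'\le T$,
$$\max_{x\in[0,1]}x^n(1-x)^{n'}\le\binom{n+n'}{n}^{-1}\le(T+1)\int_0^1x^n(1-x)^{n'}dx .$$
Since $g\ge1/\kappa$, the true probability of any history is at most $\kappa(T+1)^I$ times its subjective probability. The true probability of $F$ is thus at most
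$$\kappa(T+1)^I\,2^{1-(\log T)^2}\le1/h.$$
The expected number of trials is therefore at least $n^*(1-1/h)\ge n^*-1$. ∎

**Proof of Lemma 5.2:** Let $\eta=T^{-1/5}$. Call an agent typical if $t\ge\sqrt T$, if $k_1,k_2\le3\lambda$, and if the empirical frequency of each other simultaneous mover $j$ is within $\eta$ of $\pi_j$. The first condition fails for a fraction $O(T^{-1/2})$ of the population. By the Chernoff bound, the second fails with probability exponentially small in $\lambda$. Given the first, Hoeffding's inequality shows that the third fails with probability at most $2I\exp(-2T^{1/10})$. All three quantities are negligible.

Fix a typical agent. Let $Q_\nu,Q_1,Q_2$ be the probability measures whose densities with respect to $Q_0$ are proportional to $\tilde\nu,\tilde r_1,\tilde r_2$, respectively. Each is obtained from $Q_0$ by increasing one beta parameter by one.

All four measures have the same marginal on $(\tilde q_1,\tilde q_2)$. Under each of them, every other coordinate has mean within $2/t$ of its empirical frequency and variance at most $1/t$. Its expected distance from its true value is therefore $O(\eta)$.

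Let $\bar g\ge1/\kappa$ be the average of $g$ over the common marginal of $(\tilde q_1,\tilde q_2)$, with the other coordinates held at their true values. Let $f$ be a fixed polynomial in the frequencies of the simultaneous movers. By Jensen's inequality and the concavity of $\omega$, each of the four measures $Q$ satisfies
$$\int fg\,dQ=f(\pi)\,\bar g+O(\eta+\omega(\eta)).\tag{A.3}$$
Part (a) follows by taking $Q=Q_0$, with $f=G$ and with $f=1$.

The agent has never seen the abstainer play 1. So under $Q_0$ the means of $\tilde\nu$ and $\tilde r_s$ are $1/(t+2)$ and $(k_s+1)/(t+2)$. In case (b), $t+2$ times the posterior expectation of $G$ is therefore
$$\frac{\int ag\,dQ_\nu-(k_1+1)\int b_1g\,dQ_1-(k_2+1)\int b_2g\,dQ_2}{\int g\,dQ_0}.$$
The conclusion follows from (A.3) and $k_s\le3\lambda$. ∎

**Proof of Lemma 5.3:** (a) Let $X$ be the number of trials by $E_1$ that an agent sees in his lifetime. It is binomial with mean $\lambda$. Counting the trials that he sees while $k_1<n$ gives
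$$\lambda M(n)=\sum_{t=0}^{T-1}r_1\Pr(k_1<n\text{ after }t\text{ matches})=\mathbb E\min\{n,X\}.$$
This is at most $n$, and it differs from $\min\{n,\lambda\}$ by at most $\mathbb E|X-\lambda|\le\sqrt\lambda$. If $n\le2\lambda/3$, it differs from $n$ by at most $n\Pr(X<n)\le\lambda\exp(-\lambda/18)$.

(b) Extend the sequence of matches indefinitely. Let $\tau_n$ be the match in which the agent sees the $n$th trial by $E_1$, with $\tau_0=0$. The trials of the two experimenters are independent, so
$$\lambda W(n)=r_1\sum_{t=0}^{T-1}\Pr(\tau_n\le t)(1-r_2)^t .$$
Extending the sum to infinity adds at most $\mu(1-r_2)^T$, which is negligible. The extended sum equals $\mu\,\mathbb E(1-r_2)^{\tau_n}=\mu p^n$, where
$$p=\mathbb E(1-r_2)^{\tau_1}=\frac{r_1(1-r_2)}{r_1+r_2-r_1r_2}=\frac{\mu}{1+\mu}+\epsilon .$$
Since $\mu=1+O(\log\lambda/\lambda)$, the result follows. ∎

## Appendix B: Arithmetic

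**Proof of Lemma 5.4:** (a) Here (5.2) equals $b\,(z-k_1-1)$, and $b\ge1/\lambda$. So for some negligible $\epsilon>0$, a typical agent plays 1 if $k_1+1\le z-\epsilon$, and plays 0 if $k_1+1>z+\epsilon$. Enlarging $\epsilon$ to cover the atypical agents,
$$M(\lfloor z-\epsilon\rfloor^+)-\epsilon\le R_i(\pi)\le M(\lfloor z+\epsilon\rfloor^+)+\epsilon .$$
Each assertion now follows from Lemma 5.3(a).

(b) Here (5.2) equals $k_1+\frac12-x-4\lambda k_2$. A typical agent has $k_1\le3\lambda$, so he plays 0 if $k_2\ge1$. If $k_2=0$, he plays 1 when $k_1\ge\lceil x\rceil$ and 0 when $k_1<\lfloor x\rfloor$. If moreover $x$ carries $n$, he plays 1 exactly when $k_1\ge n$. Apply Lemma 5.3(b). ∎

**Proof of Lemma 5.5:** In the first five gates the denominator is at least 1 and the ratio $z$ is at most $\max\{2\Lambda,\Lambda^2\}+\frac12$. Lemma 5.4(a) gives the bound on the output, and also the error bound for sums and differences.

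Suppose the inputs carry integers. In the first four gates, $z$ is negligibly far from an integer plus $\frac12$. In the fifth, $z$ is negligibly far from a fraction with odd numerator and even denominator at most $2\Lambda+3$. In each case $z$ is more than $1/\lambda$ from the integers, and $\lfloor z\rfloor^+$ is the required result.

For the last gate, Lemma 5.3(b) gives $\mu p^x=2^{-x}(1+O((\log\lambda)^2/\lambda))$, uniformly for $0\le x\le\log\lambda$. So by Lemma 5.4(b),
$$w\ge2^{-\Lambda-1}(1-o(1))\ge1/\lambda.$$
The ratio $z=1/w+\frac12$ is then at most $2^{\Lambda+2}$, which gives the bound on the output. If $x$ carries $n$, then $2^n=O(\sqrt\lambda)$, and
$$z=2^n+\tfrac12+O((\log\lambda)^2/\sqrt\lambda).$$
By Lemma 5.4(a), the output carries $2^n$. ∎

**Proof of Lemma 5.6:** Suppose that $yw\ge2$ along a subsequence. By (5.1) and Lemma 5.2(a), typical agents in role $S$ play 1, so $x_S=\lambda+\epsilon$. By Lemma 5.4(b), $w$ is negligible. Since $y\le\lambda$, this contradicts $yw\ge2$.

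Suppose instead that $yw\le\frac12$ along a subsequence. Then typical agents play 0, so $x_S$ carries 0 and $w\to1$. This contradicts $y\to\infty$.

Hence $1/(2y)<w<2/y$. Since $1/y\ge1/\lambda$, Lemma 5.4(b) shows that $p^{x_S}$ is within a constant factor of $1/y$. That is,
$$x_S\log(1/p)=\log y+O(1).$$
The result follows because $\log(1/p)=1+O(\log\lambda/\lambda)$ and $\log y\le\log\lambda$. ∎

## Appendix C: Computability

**Proof of Lemma 5.7:** Use the supremum norm on the cube. Fix a polynomial-time enumeration $y^0,y^1,\dots$ of its rational points. Suppose $e$ lists $K_0,K_1,\dots$ with limit $K$.

Let $a(k,s)$ be the least $a\le s$ such that $K_a,\dots,K_s$ are pairwise within Hausdorff distance $2^{-k}$. This number is nondecreasing in $k$ and in $s$. For fixed $k$ it is bounded, so it eventually equals a constant $a(k)$. The set $K_{a(k)}$ is within $2^{-k}$ of $K$.

Given $n$ and $s$, define points $z_0,\dots,z_s$ as follows, breaking ties lexicographically.

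- Let $z_0$ be the point of $K_{a(0,s)}$ nearest to $y^n$.
- Among the points of $K_{a(k+1,s)}$ within $3\cdot2^{-k}$ of $z_k$, let $z_{k+1}$ be the one nearest to $y^n$.

Such points exist, since $K_{a(k,s)}$ and $K_{a(k+1,s)}$ are within $2^{-k}$ of each other. Put $f(n,s)=z_s$.

The same recursion with $a(k)$ in place of $a(k,s)$ defines an infinite sequence $z_k^*$. It converges to a point $\xi^n\in K$, and $\|z^*_k-\xi^n\|\le6\cdot2^{-k}$. Fix $k$. Once $s\ge k$ and $a(k',s)=a(k')$ for all $k'\le k$, we have $z_k=z_k^*$ for every $n$. Then
$$\|f(n,s)-\xi^n\|\le12\cdot2^{-k}.$$
So $f(n,s)\to\xi^n$ uniformly in $n$.

To prove density, suppose that $y^n$ is within $2^{-k}$ of $K$. We claim that $\|z^*_{k'}-y^n\|\le2^{1-k'}$ for $k'\le k$. This is clear for $k'=0$. Suppose it holds for some $k'<k$. The set $K_{a(k'+1)}$ has a point within $2^{-k'-1}+2^{-k}\le2^{-k'}$ of $y^n$. That point is within $3\cdot2^{-k'}$ of $z^*_{k'}$, so it is a candidate for $z^*_{k'+1}$, and the claim follows. Thus $\|\xi^n-y^n\|\le8\cdot2^{-k}$. Since the $y^n$ are dense in the cube, the $\xi^n$ are dense in $K$.

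Finally, let $s(e,j)$ be the largest $s\le j$ such that, within $j$ steps, program $e$ lists sets $K_0,\dots,K_s$ of the required form. Put
$$\phi_l(e,n,j)=\lfloor j\,f_l(n,s(e,j))\rfloor,$$
and put $\phi_l(e,n,j)=0$ if there is no such $s$. This function is computable in time polynomial in $e+n+j$, so it is elementary. If $e$ describes $K$, then $s(e,j)\to\infty$, which gives the stated convergence. ∎

**Proof of Theorem 6.1:** With uniform priors and rational data, the subjective probability of each history under each rule is a rational number that can be computed exactly. For given $T$ there are finitely many rules. The value of each is a polynomial in $\delta$, and its aggregate response is a polynomial in $\pi$. Both have rational coefficients that can be computed. We use the theorem of Tarski [1951] that the first-order theory of the real ordered field is decidable.

(a) For each $m$, compute the optimal rules by backward induction. For each point of $\{0,1/m,\dots,1\}^d$, decide whether it lies within $1/m$ of the projection of a steady state. The points that do form a nonempty finite set within Hausdorff distance $1/m$ of the projected set of steady states. These finite sets converge to $K$.

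(b) With uniform priors, every sequence with $\delta_m\to1$ and $T_m\to\infty$ is admissible. So $\pi^*$ is attainable if and only if, for every $k$, there is a $T>k$ with the following property: for some $\delta\in(1-1/k,1)$ and some optimal rules, there is a steady state within $1/k$ of $\pi^*$. Given $k$ and $T$, this property is decidable. The problem therefore belongs to $\Pi^0_2$, and it is $\Pi^0_2$-hard by Corollary 4.2(c). ∎
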